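# Strict efficiency in vector optimization beyond solid cones and strictly Lipschitz mappings

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove a multiplier rule for strict local solutions of order one of vector optimization problems in Asplund spaces. Durea's rule for such solutions requires a solid ordering cone and a strictly Lipschitz objective. We allow any nontrivial pointed closed convex cone, and any Lipschitz objective whose difference quotients at the solution are relatively weakly compact, with a defect of norm compactness $\kappa$ smaller than the growth constant $\mu$. Directionally differentiable Lipschitz mappings have $\kappa=0$. Every functional of norm at most $\mu-\kappa$ then admits a normalized positive multiplier with an explicit bound. The rule uses the Mordukhovich subdifferential of the scalarized objective. It contains a weak\* closure, which can be omitted if the decision space is weakly compactly generated or the objective is strictly Lipschitz. The radius, the bound and the condition $\kappa<\mu$ are optimal.

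**Keywords** Vector optimization · Strict efficiency · Non-solid cone · Basic subdifferential · Directional compactness

**Mathematics Subject Classification** 90C29 · 90C48 · 49J52

## 1 Introduction

Strict solutions, also called sharp or isolated, are points from which the objective grows at a prescribed rate; see [11,19]. When the growth is linear, optimality conditions involve a whole ball of the dual space. Durea [5, Theorem 4.6] obtained such a condition for a mapping $f$ between Asplund spaces $X,Y$, a closed constraint set $S$ and an ordering cone $K$. If $f$ is strictly Lipschitz, $e\in\operatorname{int}K$, $\|e\|=1$, and $\bar x$ is a local strict solution of constant $\mu$, then

$$\mu U_{X^*}\subset\bigcup_{y^*\in K^*,\ y^*(e)=1}\partial(y^*\circ f)(\bar x)+N(S,\bar x).\tag{1}$$

For the scalar case, see [5, Theorem 3.7] and [15].

Both hypotheses are restrictive. The positive cones of $c_0$, $\ell_q$ and $L^q(0,1)$, $1<q<\infty$, have empty interior, and even the mapping $x\mapsto|x|$ on $L^q(0,1)$ is not strictly Lipschitz at the origin. For non-solid cones, [5] either allows the multiplier to vanish or changes the solution concept. Conditions for sharp minima based on coderivatives or on other scalarizations can be found in [6,17,20,21], and coderivative conditions for super minimizers, with cones that need not be solid, in [2]. However, the normal coderivative can be much larger than $\partial(y^*\circ f)(\bar x)$. The usual passage from the former to the latter requires a strict Lipschitz property. The recent paper [12] still assumes a weak\* form of this property, even for directionally differentiable data.

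Our purpose is to show that the linear growth can replace both hypotheses. We measure by a constant $\kappa$ the failure of norm compactness of the difference quotients of $f$ at the single point $\bar x$ (Definition 2.1). For $\kappa<\mu$ and Asplund spaces $X,Y$, we prove (1) for every $e\in K$ of norm one, with radius $\mu-\kappa$ and explicitly bounded multipliers (Theorem 4.3 and Corollary 4.4). This holds if $X$ is weakly compactly generated, for instance reflexive or separable, or if $f$ is strictly Lipschitz. In the remaining cases it holds with a weak\* closure of each term of the union. Strictly Lipschitz mappings have $\kappa=0$, so Durea's theorem is included. To our knowledge, the result is new already for directionally differentiable Lipschitz mappings between Hilbert spaces, whether or not the cone is solid.

Section 2 collects the tools and introduces $\kappa$. Section 3 treats a scalar composite problem. Its main point is to obtain one fixed multiplier, rather than a weakly\* convergent sequence of multipliers. Section 4 proves the vectorial rule, compares it with its coderivative form and gives a converse for convex data. It ends with examples showing that the constants are optimal and that the rule fails for $\kappa=\mu$ and for solutions of higher order.

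## 2 Preliminaries

Throughout, $X,Y$ are real Banach spaces, $S\subset X$ is closed and $\bar x\in S$. We write $B(x,r)$ and $D(x,r)$ for open and closed balls, $U_X$ for the closed unit ball, and $\operatorname{cl}^*$ for the weak\* closure. The distance function and the indicator function of $S$ are $d_S$ and $\delta_S$. The support function of a set $M\subset Y^*$ is $\sigma_M(y):=\sup_{y^*\in M}y^*(y)$.

The Fréchet subdifferential $\hat\partial\psi(a)$ consists of the functionals $u^*$ with

$$\liminf_{x\to a}\frac{\psi(x)-\psi(a)-u^*(x-a)}{\|x-a\|}\ge0 .$$

The symbols $\partial$ and $N$ denote the basic (Mordukhovich) subdifferential and normal cone [14]. For convex data they are those of convex analysis. We use the following facts, in which $X,Y$ are Asplund and $\psi:X\to\mathbb R$ is Lipschitz around $\bar x$.

- **(F1)** Bounded sequences in $X^*$ have weak\* convergent subsequences. The set $\partial\psi(\bar x)$ consists of the weak\* limits of sequences $u_n^*\in\hat\partial\psi(x_n)$ with $x_n\to\bar x$ [14, Theorem 2.34]. Fréchet subgradients near $\bar x$ are bounded in norm by the Lipschitz constant.
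- **(F2)** A Lipschitz function on $Y$ has a Fréchet subgradient at some point [14, Corollary 2.29].
- **(F3)** The basic subdifferential of a finite sum of locally Lipschitz functions and at most one lower semicontinuous function is contained in the sum of their subdifferentials. It contains $0$ at a local minimum. Moreover, $\partial\delta_S(\bar x)=N(S,\bar x)$, and $\partial(c\,d_S)(\bar x)\subset N(S,\bar x)$ for $c>0$ [14, Theorems 2.33 and 1.97].
- **(F4)** If $\bar x$ minimizes $\psi$ locally on $S$, then it minimizes $\psi+c\,d_S$ locally on $X$ for some $c>0$ [4, Proposition 2.4.3].

A mapping $f:X\to Y$ is *strictly Lipschitz* at $\bar x$ if it is Lipschitz around $\bar x$ and $t_k^{-1}(f(x_k+t_kv)-f(x_k))$ has a norm convergent subsequence whenever $x_k\to\bar x$, $t_k\downarrow0$ and $v\in X$. By rescaling, it suffices to test small $v$.

- **(F5)** If $f$ is strictly Lipschitz at $\bar x$ and $\varphi:Y\to\mathbb R$ is Lipschitz around $f(\bar x)$, then [14, Corollary 3.43]
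$$\partial(\varphi\circ f)(\bar x)\subset\bigcup_{y^*\in\partial\varphi(f(\bar x))}\partial(y^*\circ f)(\bar x).$$

A Banach space is *weakly compactly generated* (WCG) if it is the closed span of a weakly compact set. Reflexive spaces and separable spaces are WCG. The dual ball of a WCG space is an Eberlein compact [1], and this gives one more fact (see [8]).

- **(F6)** In the dual of a WCG space, every point of the weak\* closure of a bounded set is the weak\* limit of a sequence from that set.

Our hypothesis on the objective is a quantitative form of directional compactness, a notion that goes back to Penot [18].

**Definition 2.1** Let $\kappa\ge0$. A mapping $f:X\to Y$ is *$\kappa$-directionally compact* at $\bar x$ if it is Lipschitz around $\bar x$ and there is a sequence $t_k\downarrow0$ with the following property. For every $v\in X$, every subsequence of

$$f_k(v):=t_k^{-1}\big(f(\bar x+t_kv)-f(\bar x)\big)$$

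has a further subsequence $(f_{k_j}(v))$ converging weakly to some $y\in Y$ with

$$\limsup_j\|f_{k_j}(v)-y\|\le\kappa\|v\|.$$

Three observations follow directly from the definition.

- A strictly Lipschitz mapping is $0$-directionally compact: take $x_k=\bar x$.
- So is a locally Lipschitz mapping that has one-sided directional derivatives at $\bar x$, in norm.
- If $Y$ is reflexive, every mapping with Lipschitz constant $L$ around $\bar x$ is $2L$-directionally compact. This remains true after adding a mapping of the preceding type.

**Example 2.2** Let $X=Y=L^q(0,1)$, $1<q<\infty$, and $f(x):=g\circ x$, where $g:\mathbb R\to\mathbb R$ is Lipschitz and has one-sided derivatives everywhere. By dominated convergence, $f$ is directionally differentiable, hence $0$-directionally compact, at every point.

Take $g=|\cdot|$ and let $r_k$ be the Rademacher functions. For $x_k=r_k/k$, $t_k=1/k$ and a constant function $v\in(0,1]$, we have $t_k^{-1}(f(x_k+t_kv)-f(x_k))=vr_k$. Thus $f$ is not strictly Lipschitz at $0$.

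We fix a free ultrafilter $\mathcal U$ on $\mathbb N$ and a sequence $t_k\downarrow0$. Whenever $f$ is as in Definition 2.1, this is the sequence given there. If a real function $\psi$ on a Banach space is Lipschitz around $a$, its *blow-up* at $a$ is

$$\Psi(v):=\lim_{\mathcal U}\psi_k(v),\qquad \psi_k(v):=t_k^{-1}\big(\psi(a+t_kv)-\psi(a)\big).$$

It is globally Lipschitz and depends linearly on $\psi$. On any bounded set, the functions $\psi_k$ have a common Lipschitz constant for large $k$. Hence, by using finite nets, the convergence along $\mathcal U$ is uniform on compact sets. If $p$ is continuous and sublinear, the blow-up of $p(\cdot-a)$ at $a$ is $p$. We denote by $\Theta$ the blow-up of $d_S$ at $\bar x$, and note that $\Theta\ge0$.

**Lemma 2.3** *Let $f$ be $\kappa$-directionally compact at $\bar x$, with Lipschitz constant $L$ around $\bar x$. Then the weak limit $h(v)$ of $f_k(v)$ along $\mathcal U$ exists for every $v\in X$. The mapping $h$ is $L$-Lipschitz, $h(0)=0$, and $y^*\circ h$ is the blow-up of $y^*\circ f$ at $\bar x$ for every $y^*\in Y^*$. Moreover,*

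$$\lim_{\mathcal U}\|f_k(v)-h(v)\|\le\kappa\|v\|,\qquad\forall v\in X.\tag{2}$$

*Proof* Fix $v$. The weak closure $W$ of $\{f_k(v)\mid k\in\mathbb N\}$ is weakly compact by the Eberlein–Šmulian theorem, so $h(v)$ exists. Since $W$ lies in a separable subspace, it is weakly metrizable.

Let $\lambda$ be the left side of (2). The pairs $(f_k(v),\|f_k(v)-h(v)\|)$ converge to $(h(v),\lambda)$ along $\mathcal U$ in the metrizable space $W\times\mathbb R$, hence also along a subsequence. Definition 2.1, applied to this subsequence, gives $\lambda\le\kappa\|v\|$.

The Lipschitz estimate follows from the weak lower semicontinuity of the norm. The other assertions are immediate. □

## 3 Scalar case

For $f:X\to Y$ and $\varphi:Y\to\mathbb R$, consider the composite problem

$$(P_S)\qquad\min\varphi(f(x)),\quad x\in S.$$

The point $\bar x$ is a *strict local solution of constant* $\mu>0$ if $\varphi(f(x))-\varphi(f(\bar x))\ge\mu\|x-\bar x\|$ for all $x\in S$ near $\bar x$.

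The chain rule (F5) is not available under our hypothesis. Instead we pass to blow-ups, find a multiplier there, and return to the original data. The property carried back is the following. Call a real function $\Psi$ on a Banach space *almost stationary* if for every $\varepsilon>0$ there are a point $u$ and a number $r>0$ such that

$$\Psi(v)\ge\Psi(u)-\varepsilon r,\qquad\forall v\in D(u,r).\tag{3}$$

The point $u$ may depend on $\varepsilon$ in an arbitrary way.

The first lemma provides the return step. Its proof uses Ioffe's reduction to finite dimensional subspaces [10]. The use of the WCG property to remove closures comes from [3,16].

**Lemma 3.1** *Let $Z$ be an Asplund space and let $\psi:Z\to\mathbb R$ be Lipschitz around $a$. If the blow-up $\Psi$ of $\psi$ at $a$ is almost stationary, then $0\in\operatorname{cl}^*\partial\psi(a)$. If $Z$ is also WCG, then $0\in\partial\psi(a)$.*

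*Proof* Let $\psi$ be Lipschitz on $B(a,\rho)$. We claim that for every finite dimensional subspace $F\subset Z$ and every $\varepsilon\in(0,\rho)$ there exist

$$x\in B(a,\varepsilon),\quad u^*\in\hat\partial\psi(x)\quad\text{with}\quad\|u^*|_F\|\le5\varepsilon.\tag{4}$$

Take $u,r$ from (3) and put $Q:=u+rU_F$. Since $Q$ is compact, there is $k$ such that $a+t_kQ\subset B(a,\varepsilon)$ and $|\psi_k-\Psi|\le\varepsilon r$ on $Q$. Then $\psi_k\ge\psi_k(u)-3\varepsilon r$ on $Q$. Let $\bar v$ minimize $\psi_k+4\varepsilon\|\cdot-u\|$ on $Q$. Comparison with $u$ gives

$$4\varepsilon\|\bar v-u\|\le\psi_k(u)-\psi_k(\bar v)\le3\varepsilon r,$$

so $\|\bar v-u\|<r$. Hence $x':=a+t_k\bar v$ is a local minimum point of

$$\psi+4\varepsilon\|\cdot-a-t_ku\|+\delta_{x'+F}.$$

By (F3), $0\in\partial\psi(x')+4\varepsilon U_{Z^*}+F^\perp$. Thus some element of $\partial\psi(x')$ has a restriction to $F$ of norm at most $4\varepsilon$. By (F1), this element is a weak\* limit of Fréchet subgradients at points tending to $x'$. Their restrictions to $F$ converge in norm, which proves (4).

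Keep $F$ fixed and let $\varepsilon\downarrow0$ in (4). By (F1), we obtain an element of $\partial\psi(a)$ that vanishes on $F$. Since $F$ is arbitrary, $0\in\operatorname{cl}^*\partial\psi(a)$.

The claim also shows that $(0,0)$ lies in the weak\* closure of the bounded set

$$\{(u^*,\|x-a\|)\mid x\in B(a,\rho),\ u^*\in\hat\partial\psi(x)\}\subset(Z\times\mathbb R)^*.$$

If $Z$ is WCG, so is $Z\times\mathbb R$. Then (F6) gives a sequence in this set converging weakly\* to $(0,0)$, and $0\in\partial\psi(a)$ by (F1). □

Next we produce the multiplier. Obtaining information from the Fréchet differentiability of a perturbed value function is an idea of Ekeland and Lebourg [7]. Here the infimum need not be attained, and one functional serves for all $\varepsilon$.

**Lemma 3.2** *Let $Y$ be an Asplund space, let $h:X\to Y$ and $\Phi:Y\to\mathbb R$ be Lipschitz, and let $G:X\to\mathbb R$ satisfy $\Phi\circ h+G\ge0$ on $X$. Then there is $y^*\in Y^*$ such that both $\Phi-y^*$ and $y^*\circ h+G$ are almost stationary.*

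*Proof* Let $L>0$ and $\ell$ be Lipschitz constants of $h$ and $\Phi$, and define

$$V(y):=\inf_{v\in X}\big[\Phi(h(v)+y)+G(v)\big].$$

Since $V(y)\ge-\ell\|y\|$, the function $V$ is finite and $\ell$-Lipschitz. By (F2), there are $y_0\in Y$ and $y^*\in\hat\partial V(y_0)$.

Let $\eta>0$. Choose $\rho>0$ such that

$$V(y_0+w)\ge V(y_0)+y^*(w)-\eta\rho\qquad\text{for }\|w\|\le\rho.$$

Then choose $u\in X$ such that $z:=h(u)+y_0$ satisfies $\Phi(z)+G(u)\le V(y_0)+\eta\rho$. For all $v\in X$ and $\|w\|\le\rho$ it follows that

$$\Phi(h(v)+y_0+w)+G(v)\ge\Phi(z)+G(u)+y^*(w)-2\eta\rho.\tag{5}$$

Taking $v=u$ in (5), we obtain

$$(\Phi-y^*)(z+w)\ge(\Phi-y^*)(z)-2\eta\rho\qquad\text{for }\|w\|\le\rho.$$

Now take $v\in D(u,\rho/L)$ and $w:=h(u)-h(v)$. Then $\|w\|\le\rho$, the two terms containing $\Phi$ in (5) cancel, and

$$y^*(h(v))+G(v)\ge y^*(h(u))+G(u)-2\eta L\cdot\frac{\rho}{L}.$$

Since $\eta$ is arbitrary and $y^*$ does not depend on it, both functions are almost stationary. □

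In the rest of this section, $X,Y$ are Asplund, $f$ is $\kappa$-directionally compact at $\bar x$, and $h$ is given by Lemma 2.3. The function $\varphi$ has Lipschitz constant $\ell$ around $f(\bar x)$, and $\Phi$ is its blow-up at that point.

**Proposition 3.3** *Suppose that $x^*\in X^*$ and $c>0$ satisfy*

$$\Phi(h(v))+c\,\Theta(v)\ge x^*(v),\qquad\forall v\in X.$$

*Then there is $y^*\in\operatorname{cl}^*\partial\varphi(f(\bar x))$ such that*

$$x^*\in\operatorname{cl}^*\big[\partial(y^*\circ f)(\bar x)+N(S,\bar x)\big].\tag{6}$$

*If $X$ is WCG, the closure in (6) can be omitted.*

*Proof* Apply Lemma 3.2 with $G:=c\,\Theta-x^*$, and let $y^*$ be the resulting functional. The function $\Phi-y^*$ is the blow-up of $\varphi-y^*$ at $f(\bar x)$. Hence Lemma 3.1 gives $y^*\in\operatorname{cl}^*\partial\varphi(f(\bar x))$.

The function $y^*\circ h+G$ is the blow-up at $\bar x$ of $\psi:=y^*\circ f+c\,d_S-x^*$. By (F3),

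$$\partial\psi(\bar x)\subset\partial(y^*\circ f)(\bar x)+N(S,\bar x)-x^*.$$

A second application of Lemma 3.1 gives the remaining assertions. □

It remains to see how much of the growth survives the blow-up.

**Lemma 3.4** *If $\bar x$ is a strict local solution of constant $\mu$ for $(P_S)$, then there is $c>0$ such that*

$$\Phi(h(v))+c\,\Theta(v)\ge(\mu-\ell\kappa)\|v\|,\qquad\forall v\in X.$$

*Proof* By (F4), applied to $\varphi\circ f-\mu\|\cdot-\bar x\|$, there is $c>0$ such that

$$\varphi(f(x))-\varphi(f(\bar x))+c\,d_S(x)\ge\mu\|x-\bar x\|$$

for all $x$ near $\bar x$. Put $x=\bar x+t_kv$, and let $\varphi_k$ be the difference quotients of $\varphi$ at $f(\bar x)$. For large $k$,

$$\begin{aligned}\mu\|v\|&\le\varphi_k(f_k(v))+c\,t_k^{-1}d_S(\bar x+t_kv)\\&\le\varphi_k(h(v))+\ell\|f_k(v)-h(v)\|+c\,t_k^{-1}d_S(\bar x+t_kv).\end{aligned}$$

Pass to the limit along $\mathcal U$ and use (2). □

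**Theorem 3.5** *Under the standing assumptions above, let $\bar x$ be a strict local solution of constant $\mu>\ell\kappa$ for $(P_S)$. Then*

$$(\mu-\ell\kappa)U_{X^*}\subset\bigcup_{y^*\in\operatorname{cl}^*\partial\varphi(f(\bar x))}\operatorname{cl}^*\big[\partial(y^*\circ f)(\bar x)+N(S,\bar x)\big].$$

*The closure in $X^*$ can be omitted if $X$ is WCG.*

*Proof* By Lemma 3.4, Proposition 3.3 applies to every $x^*$ with $\|x^*\|\le\mu-\ell\kappa$. □

## 4 Vectorial case

Let $K\ne\{0\}$ be a pointed closed convex cone in $Y$, and put

$$K^*:=\{y^*\mid y^*\ge0\text{ on }K\},\qquad K^\#:=\{y^*\mid y^*>0\text{ on }K\setminus\{0\}\}.$$

The function $d_{-K}$ is sublinear and $1$-Lipschitz, and

$$d_{-K}(y)=\max\{y^*(y)\mid y^*\in K^*\cap U_{Y^*}\}.\tag{7}$$

It is positive on $K\setminus\{0\}$. Hence every nonzero element of $K$ has a positive multiple $e$ with $d_{-K}(e)=1$. We consider the problem

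$$(P_V)\qquad\min f(x),\quad x\in S.$$

**Definition 4.1** ([5,11]) Let $m$ be a positive integer and $\mu>0$. The point $\bar x$ is a *local strict solution of order $m$ and constant $\mu$* for $(P_V)$ if

$$d_{-K}(f(x)-f(\bar x))\ge\mu\|x-\bar x\|^m$$

for all $x\in S$ near $\bar x$. If this holds on all of $S$, the solution is *global*. When no order is mentioned, $m=1$.

### 4.1 The case of an arbitrary ordering cone

The proof of (1) in [5] uses the support function of $\{y^*\in K^*\mid y^*(e)=1\}$, which is Lipschitz only if $e\in\operatorname{int}K$. We show that a bounded part of this set already detects the growth. The underlying fact, that strict solutions of Lipschitz problems are properly efficient, appears in finite dimensions in [9]. We need the following quantitative version.

**Lemma 4.2** *Let $e\in K$ with $d_{-K}(e)=1$, let $\lambda,L>0$ and $\nu\in[0,\lambda]$, and put*

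$$C_\nu:=\frac{L+\nu}{\lambda},\qquad M_\nu:=\{y^*\in K^*\mid y^*(e)=1,\ \|y^*\|\le1+C_\nu\}.$$

*Then $M_\nu$ is nonempty, convex and weak\* compact. If $s,t\ge0$ and $y\in Y$ satisfy*

$$\|y\|\le Lt,\qquad d_{-K}(y)\ge\lambda t-s,\tag{8}$$

*then $\sigma_{M_\nu}(y)\ge\nu t-C_\nu s$.*

*Proof* By (7), there is $b^*\in K^*\cap U_{Y^*}$ with $b^*(e)=1$. Thus $M_\nu\neq\emptyset$. Convexity and weak\* compactness are clear.

Again by (7), choose $a^*\in K^*\cap U_{Y^*}$ with $a^*(y)\ge\lambda t-s$, and note that $\tau:=a^*(e)\in[0,1]$. Define

$$\alpha:=\frac{L+\nu}{\lambda+\tau L}\in[0,C_\nu],\qquad\beta:=\frac{\lambda-\tau\nu}{\lambda+\tau L}\in[0,1].$$

Then $\alpha\tau+\beta=1$ and $\alpha\lambda-\beta L=\nu$. Therefore $y^*:=\alpha a^*+\beta b^*$ belongs to $M_\nu$, and

$$y^*(y)\ge\alpha(\lambda t-s)-\beta Lt\ge\nu t-C_\nu s.\qquad\square$$

We can now state the main result.

**Theorem 4.3** *Let $X,Y$ be Asplund spaces. Let $f$ be $\kappa$-directionally compact at $\bar x$, with Lipschitz constant $L>0$ around $\bar x$. Suppose that $\bar x$ is a local strict solution of constant $\mu>\kappa$ for $(P_V)$, and let $e\in K$ with $d_{-K}(e)=1$. Then for every $x^*\in(\mu-\kappa)U_{X^*}$ there is $y^*\in K^*$ such that*

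$$y^*(e)=1,\qquad\|y^*\|\le1+\frac{L+\|x^*\|}{\mu-\kappa},\tag{9}$$

$$x^*\in\operatorname{cl}^*\big[\partial(y^*\circ f)(\bar x)+N(S,\bar x)\big].\tag{10}$$

*If $\|x^*\|<\mu-\kappa$ and $K^\#\ne\emptyset$, one can take $y^*\in K^\#$, with the bound in (9) replaced by $2+L/(\mu-\kappa)$.*

*In both assertions, the closure in (10) can be omitted if $X$ is WCG or $f$ is strictly Lipschitz at $\bar x$.*

*Proof* Put $\lambda:=\mu-\kappa$ and fix $x^*\in\lambda U_{X^*}$. We first choose a nonempty convex weak\* compact set $M$ of admissible multipliers and a constant $C>0$ such that

$$\sigma_M(y)\ge\|x^*\|\,t-Cs\quad\text{whenever }s,t\ge0\text{ and }y\text{ satisfy (8)}.\tag{11}$$

For the first assertion, take $M:=M_\nu$ and $C:=C_\nu$ with $\nu=\|x^*\|$, and use Lemma 4.2.

For the second assertion, fix $\nu\in(\|x^*\|,\lambda)$ and $z^*\in K^\#$ with $z^*(e)=1$. Choose $\theta\in(0,1)$ so small that

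$$(1-\theta)\nu-\theta L\|z^*\|\ge\|x^*\|,\qquad(1-\theta)(1+C_\nu)+\theta\|z^*\|\le2+L/\lambda .$$

Take $M:=\theta z^*+(1-\theta)M_\nu$ and $C:=C_\nu$. The elements of $M$ lie in $K^\#$, take the value $1$ at $e$, and obey the stated bound. Relation (11) follows from Lemma 4.2 and $z^*(y)\ge-L\|z^*\|t$.

It now suffices to find $y^*\in M$ satisfying (10). Let $h$ be given by Lemma 2.3. Apply Lemma 3.4 to the function $d_{-K}(\cdot-f(\bar x))$, for which $\ell=1$ and the blow-up is $d_{-K}$. This gives $c>0$ such that

$$d_{-K}(h(v))\ge\lambda\|v\|-c\,\Theta(v),\qquad\forall v\in X.$$

Also $\|h(v)\|\le L\|v\|$. Hence (11), with $y=h(v)$, $t=\|v\|$ and $s=c\,\Theta(v)$, yields

$$\sigma_M(h(v))+Cc\,\Theta(v)\ge\|x^*\|\|v\|\ge x^*(v),\qquad\forall v\in X.$$

The Lipschitz function $\varphi:=\sigma_M(\cdot-f(\bar x))$ has blow-up $\sigma_M$ at $f(\bar x)$, and $\partial\varphi(f(\bar x))=M$ is weak\* closed. Proposition 3.3 therefore provides $y^*\in M$ satisfying (10), without the closure if $X$ is WCG.

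Finally, let $f$ be strictly Lipschitz at $\bar x$. For $x\in S$ near $\bar x$, apply (11) with $y=f(x)-f(\bar x)$, $t=\|x-\bar x\|$ and $s=0$. It gives $\varphi(f(x))\ge x^*(x-\bar x)$. Thus $\bar x$ is a local minimum point of $\varphi\circ f-x^*+\delta_S$. By (F3) and (F5), $x^*\in\partial(y^*\circ f)(\bar x)+N(S,\bar x)$ for some $y^*\in M$. □

**Corollary 4.4** *Let $X,Y,f,\bar x,\kappa,\mu$ be as in Theorem 4.3, and suppose that $X$ is WCG or $f$ is strictly Lipschitz at $\bar x$. Then, for every $e\in K$ with $\|e\|=1$,*

$$(\mu-\kappa)U_{X^*}\subset\frac{\mu-\kappa}{d_{-K}(e)}\,U_{X^*}\subset\bigcup_{y^*\in K^*,\ y^*(e)=1}\partial(y^*\circ f)(\bar x)+N(S,\bar x).$$

*Proof* Put $\delta:=d_{-K}(e)\in(0,1]$. For $\|x^*\|\le(\mu-\kappa)/\delta$, apply Theorem 4.3 to $e/\delta$ and $\delta x^*$, and divide the resulting inclusion by $\delta$. □

For strictly Lipschitz $f$ we may take $\kappa=0$. Then $e\in\operatorname{int}K$ gives [5, Theorem 4.6], and $Y=\mathbb R$, $K=\mathbb R_+$ gives [5, Theorem 3.7]. Unlike [5, Theorem 4.9], the corollary treats non-solid cones without changing Definition 4.1. It also applies, with $\kappa=0$, to all the superposition operators of Example 2.2.

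We next compare the rule with its coderivative form. For $F=f$ or $F=f+K$, write $x^*\in D^*F(y^*)$ if

$$(x^*,-y^*)\in N\big(\operatorname{gph}F,(\bar x,f(\bar x))\big).$$

If $y^*\in K^*$ and $x^*\in\hat\partial(y^*\circ f)(x)$, then $(x^*,-y^*)$ is a Fréchet normal to both graphs at $(x,f(x))$. Passing to the limit gives $\partial(y^*\circ f)(\bar x)\subset D^*F(y^*)$. The following example, which uses the oscillation effect studied in [13], shows that the difference matters.

**Example 4.5** Let $H:=L^2(0,1)$, $X=Y=S:=H\times H$, $K:=H_+\times H_+$, $\bar x:=0$, and

$$f(u,w):=(u+w+2|u|,\ u-w-2|u|).$$

This mapping is Lipschitz and positively homogeneous, hence $0$-directionally compact at $0$. For $y^*=(a,b)\in K^*$,

$$(y^*\circ f)(u,w)=\langle a+b,u\rangle+2\langle a-b,|u|\rangle+\langle a-b,w\rangle .$$

Every subgradient has second component $a-b$. So $0\in\partial(y^*\circ f)(0)$ forces $a=b$. The function is then linear, and $a=b=0$. Theorem 4.3 therefore shows that $0$ is not a strict solution.

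The coderivative form of the rule does not detect this. Let $e:=2^{-1/2}(1,1)$, where $1$ is the constant function, and let $x^*=(\xi,\eta)$ have norm at most $1/2$. Put

$$a:=\eta^++|\xi|+c,\qquad b:=\eta^-+|\xi|+c,\qquad\vartheta:=\frac12\Big(\frac{\xi}{a+b}-1\Big).$$

Since $\int(|\eta|+2|\xi|)\le\sqrt5/2<\sqrt2$, we can choose the constant $c>0$ so that $y^*:=(a,b)\in K^\#$ satisfies $y^*(e)=1$. As $|\vartheta|\le1$, the functionals

$$y_k^*=(a_k,b_k):=\big((1+\vartheta r_k)a,\ (1-\vartheta r_k)b\big)$$

belong to $K^*$, and they converge weakly to $y^*$.

For $g\in H$, the function $u\mapsto\langle g,|u|\rangle$ has Fréchet gradient $gr_k$ at $r_k/k$. Indeed, the remainder for an increment $v$ is at most $2\|g\,1_{\{|v|>1/k\}}\|\,\|v\|=o(\|v\|)$. Thus the gradient of $y_k^*\circ f$ at $(r_k/k,0)$ is

$$\big(a_k+b_k+2r_k(a_k-b_k),\ a_k-b_k\big).$$

It converges weakly to $((1+2\vartheta)(a+b),\,a-b)=(\xi,\eta)$. Consequently, for both choices of $F$,

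$$\tfrac12U_{X^*}\subset\bigcup_{y^*\in K^\#,\ y^*(e)=1}D^*F(y^*).$$

For convex data the rule has a converse, by the argument of [5, Theorem 4.8]. Recall that $f$ is *$K$-convex* if $y^*\circ f$ is convex for all $y^*\in K^*$.

**Proposition 4.6** *Let $f$ be $K$-convex, let $S$ be convex and let $\nu,C>0$. If every $x^*\in\nu U_{X^*}$ satisfies (10) for some $y^*\in K^*$ with $\|y^*\|\le C$, then $\bar x$ is a global strict solution of constant $\nu/C$.*

*Proof* Fix $x\in S$, and let $y^*\in K^*$ with $\|y^*\|\le C$. By convexity and (7), every $u^*\in\partial(y^*\circ f)(\bar x)+N(S,\bar x)$ satisfies

$$u^*(x-\bar x)\le y^*(f(x)-f(\bar x))\le C\,d_{-K}(f(x)-f(\bar x)).$$

This inequality passes to the weak\* closure, so it holds for every $x^*\in\nu U_{X^*}$. Take the supremum over $x^*$. □

### 4.2 The limiting cases

We now show that the constants in Theorem 4.3 cannot be improved. In this subsection $X=\mathbb R$, $S=\mathbb R_+$ and $\bar x=0$, so $N(S,0)=(-\infty,0]$.

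Let $(b_n)_{n\ge0}$ be the unit basis of $\ell_2$. For $s\in[n,n+1]$, define

$$\omega(s):=\cos\big(\tfrac\pi2(s-n)\big)b_n+\sin\big(\tfrac\pi2(s-n)\big)b_{n+1}.$$

Put $\gamma(x):=x\,\omega(\ln(1/x))$ for $0<x\le1$, and extend $\gamma$ by $0$ for $x\le0$ and by $\gamma(1)$ for $x\ge1$. On $[0,1]$ we have $\gamma(x)\in\ell_2^+$ and $\|\gamma(x)\|=x$.

Outside a countable subset of $(0,1)$, the derivative is $\gamma'(x)=(\omega-\omega')(\ln(1/x))$. It has norm $(1+\pi^2/4)^{1/2}<2$ and tends weakly to $0$ as $x\downarrow0$. Hence:

- $\gamma$ is $2$-Lipschitz;
- for each $w\in\ell_2$, the function $\langle w,\gamma(\cdot)\rangle$ is strictly differentiable at $0$ with derivative $0$;
- as $t\downarrow0$, the quotient $\gamma(tv)/t$ tends weakly to $0$, and its norm is eventually $\max\{v,0\}$.

Recall that the basic subdifferential of a strictly differentiable function reduces to its derivative [14, Corollary 1.82].

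**Example 4.7** (The radius and the bound are optimal.) Let $0\le\kappa<\mu$ and $L\ge2\mu$. Take $Y:=\mathbb R\times\ell_2\times\mathbb R$ with the norm $\max\{|y_1|+\|y_2\|,|y_3|\}$ and the cone $K:=\mathbb R_+\times\ell_2^+\times\mathbb R_+$. The mapping

$$f(x):=\big((\mu-\kappa)x,\ \kappa\gamma(x),\ -Lx\big)$$

is $L$-Lipschitz and $\kappa$-directionally compact at $0$, and $d_{-K}(f(x))=\mu x$ on $[0,1]$. For $y^*=(\alpha,w,\beta)\in K^*$ we have $\|y^*\|=\max\{\alpha,\|w\|\}+\beta$ and

$$\partial(y^*\circ f)(0)+N(S,0)=\big(-\infty,\ \alpha(\mu-\kappa)-\beta L\big].$$

If $e=(1,0,0)$, then $y^*(e)=1$ means $\alpha=1$, and no $x^*>\mu-\kappa$ has a multiplier. If $e=(0,0,1)$, then $\beta=1$, and a multiplier for $x^*\in[0,\mu-\kappa]$ must satisfy $\alpha\ge(L+x^*)/(\mu-\kappa)$. So the bound in (9) is attained.

**Example 4.8** (The rule fails for $\kappa=\mu$ and for orders $m\ge2$.) Let $Y:=\ell_2$, $K:=\ell_2^+$ and $a:=\sum_n\exp(-n^2)b_n$. Then $y^*(a)>0$ for every $y^*\in K^*\setminus\{0\}$.

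Write $\omega_x:=\omega(\ln(1/x))$, which lies in $K^*\cap U_{Y^*}$. With $n:=\lfloor\ln(1/x)\rfloor$ we have $\langle\omega_x,a\rangle\le2\exp(-n^2)$. Hence $\langle\omega_x,a\rangle=o(x^q)$ as $x\downarrow0$, for every $q>0$. For $\mu>0$ and an integer $m\ge2$, consider

$$f^{(1)}(x):=(\mu+x)\gamma(x)-xa,\qquad f^{(m)}(x):=2x^{m-1}\gamma(x)-xa.$$

Testing with $\omega_x$ in (7) gives, for small $x>0$,

$$d_{-K}(f^{(1)}(x))\ge\mu x+x^2-x\langle\omega_x,a\rangle\ge\mu x,$$

$$d_{-K}(f^{(m)}(x))\ge2x^m-x\langle\omega_x,a\rangle\ge x^m.$$

Thus $0$ is a local strict solution of constant $\mu$ for $f^{(1)}$, and this mapping is $\mu$-directionally compact at $0$. It is also a local strict solution of order $m$ for $f^{(m)}$, and this mapping is strictly differentiable, hence strictly Lipschitz, at $0$. Nevertheless, for either mapping $f$,

$$\partial(y^*\circ f)(0)+N(S,0)=(-\infty,-y^*(a)].$$

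This set does not contain $0$ for any $y^*\in K^*\setminus\{0\}$. In both cases, therefore, no nonzero multiplier exists.

We do not know whether the closure in (10) is really needed when $X$ is not WCG and $f$ is not strictly Lipschitz, nor whether the Asplund property of $Y$ can be dropped.
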